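\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ut}{u^\dagger}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assume}{Assumption}

\title[The Limits of Averaging]{The Limits of Iterate Averaging for 3DVAR and
the Kalman Filter in Diagonal Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jones \& Simpson showed that averaging the iterates of 3DVAR gives a convergent
method for linear statistical inverse problems at any fixed regularization
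parameter. We ask how much is gained by allowing arbitrary deterministic scalar
weights, of either sign. The parameter stays fixed, the prior covariance and
forward operator diagonalize together with eigenvalues of polynomial order, and
the criterion is the worst mean squared error over a Sobolev ball.

No weights improve on the convergence exponent of the uniform average, for 3DVAR
or for the Kalman filter. However, when the squared bias, of order $n^{-b}$,
decays at a strictly slower power than the variance, signed weights gain an
unbounded factor. For exact power law spectra, the optimal error is then
asymptotic to a constant times $(n\log n)^{-b}$ for 3DVAR and
$(n\log^2n)^{-b}$ for Kalman, and we identify both constants. For spectra that
are constant on dyadic blocks, the gain is $\exp((c+o(1))\sqrt{\log n})$ with
$c$ explicit. When the variance has the strictly smaller exponent, and it is
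less than one, we find the optimal constant for 3DVAR with power law spectra. We
also show that, contrary to an earlier claim, uniform averaging can improve the
Kalman filter.
\end{abstract}

\maketitle

\section{Introduction}

Consider the recovery of $\ut$ from a stream of observations
\begin{equation}\label{e:model}
y_k=A\ut+\eta_k,\qquad k=1,\dots,n,
\end{equation}
where $A$ is a compact operator between separable Hilbert spaces and the
$\eta_k\sim N(0,\gamma^2I)$ are independent white noises. Iglesias, Lin, Lu, \&
Stuart, \cite{ILLS}, analyzed the Kalman filter and 3DVAR as solvers for
\eqref{e:model}. With its regularization parameter fixed, 3DVAR does not
converge. Jones \& Simpson, \cite{JS}, proved that the running mean of its
iterates does. Their experiments suggested that their rates are sharp, and they
argued that the same device cannot help the Kalman filter.

The running mean is attractive because it leaves the filter untouched and needs
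no further access to $A$. Every linear combination of the iterates shares these
features, including tail averages and extrapolation schemes of any order. Here
we prove lower bounds for all such combinations with deterministic weights, and
we construct weights that attain them.

\subsection{Filtering Algorithms}

Fix $\alpha>0$, a positive definite trace class operator $\Sigma$, and an
initial guess $u_0$. Both filters take the form
$u_k=u_{k-1}+\mathcal K_k(y_k-Au_{k-1})$, with
\[
\mathcal K_k=\begin{cases}
(A^*A+\alpha\Sigma^{-1})^{-1}A^*&\text{(3DVAR)},\\
(kA^*A+\alpha\Sigma^{-1})^{-1}A^*&\text{(Kalman)}.
\end{cases}
\]
In the second case $u_k$ is the posterior mean for the prior
$N(u_0,\gamma^2\Sigma/\alpha)$. By \emph{weights} we mean any deterministic
$w\in\R^{n+1}$ with $\sum_{k=0}^nw_k=1$, and we set
\[
u^w=\sum_{k=0}^nw_ku_k .
\]
The weights may depend on $n$, the operators, and all the parameters below. If
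$u_0=0$, the constraint on their sum is no restriction. The uniform average
$\bar u_n$ has $w_0=0$ and $w_1=\dots=w_n=1/n$.

\subsection{Key Assumptions and Prior Results}

Errors are measured in $\|x\|_t=\|\Sigma^{t/2}x\|$. Our first assumption is the
diagonal setting of \cite{JS}.

\begin{assume}\label{a1}
The operators $\Sigma$ and $A^*A$ have a common orthonormal eigenbasis
$\{\varphi_i\}$, with eigenvalues $\sigma_i$ and $a_i^2$ satisfying
\[
\sigma_i\asymp i^{-1-2\eps},\qquad a_i\asymp i^{-p},\qquad \eps,p>0 .
\]
The truth lies in
$\mathcal B=\{\ut:\sum_ii^{2\beta}\langle u_0-\ut,\varphi_i\rangle^2\le\rho^2\}$.
Here $\rho,\gamma>0$, and $t,\beta\ge0$ are not both zero.
\end{assume}

For exact asymptotics we need more.

\begin{assume}\label{a2}
Assumption \ref{a1} holds with $\sigma_i=i^{-1-2\eps}$ and $a_i=i^{-p}$.
\end{assume}

For either filter, define
\[
R_n(w)=\sup_{\ut\in\mathcal B}\E\|u^w-\ut\|_t^2,\qquad R_n^\star=\inf_wR_n(w),
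\]
and let $\bar R_n$ be the risk of the uniform average. The rates involve
\[
D=1+2\eps+2p,\qquad b=\frac{t(1+2\eps)+2\beta}{D},\qquad
v=\frac{t(1+2\eps)+2\eps}{D},
\]
together with
\[
\delta=\min(v,1)-b,\qquad
V_n=\begin{cases}n^{-v},&v<1,\\ n^{-1}\log(en),&v=1,\\ n^{-1},&v>1.\end{cases}
\]
In the notation of \cite{JS}, $b=2\bar\tau_{\rm b}$ and $v=\bar\tau_{\rm v}$.
Implied constants may depend on the fixed problem data, including $\alpha$, but
not on $n$ or $w$. At fixed $\alpha$, the bound we compare against is the
following.

\begin{thm}[Theorem 1.7 of \cite{JS}]\label{t:JS}
Under Assumption \ref{a1}, 3DVAR satisfies
$\bar R_n\lesssim n^{-\min(b,2)}+n^{-\tau}$ for every $\tau\in[0,1]$ with
$\tau<v$.
\end{thm}

Rates for the last Kalman iterate are in \cite{KVZ,ILLS}, and the continuous
time filters are treated in \cite{LNW}. Other weights have mostly been studied
in optimization, following Polyak \& Juditsky, \cite{PJ}. Bach, \cite{Bach},
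analyzes fixed order Richardson extrapolation of averaged gradient descent and
of ridge regression. Luner \& Grimmer, \cite{LG}, treat averaging and simple
extrapolation of noiseless gradient descent. Shen \& Li, \cite{SL}, find minimax
values over nonnegative weights, even adaptive ones, for stochastic gradient
descent on classes of quadratics. Signed weights of limited size lead to the
regularized and constrained Chebyshev problems of \cite{SAB,BTA}, for which
\cite{BTA} gives upper bounds and solves special ranges. We know of no earlier
lower bound over all signed weights for either filter.

\subsection{Main Results}

First, the exponent in Theorem \ref{t:JS} cannot be improved by any weights.

\begin{thm}\label{t:general}
Under Assumption \ref{a1}, the following hold for both filters and $n\ge2$.
\begin{enumerate}
\item $\bar R_n\asymp n^{-b}+V_n$. For fixed $M$, all weights with
$\sum|w_k|\le M$ satisfy $R_n(w)\gtrsim n^{-b}+V_n$.
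\item If $\delta\le0$, then $R_n^\star\asymp V_n$.
\item If $\delta>0$, then
$n^{-b}e^{-C\sqrt{\log n}}\lesssim R_n^\star\lesssim N_n^{-b}$ for some $C$,
where
\begin{equation}\label{e:N}
N_n=\frac{4\delta}{\pi}\,n\log n\quad\text{(3DVAR)},\qquad
N_n=\frac{\delta^2}{\pi^2}\,n\log^2n\quad\text{(Kalman)}.
\end{equation}
\end{enumerate}
\end{thm}

Our principal result gives the exact size of the gain in part (3) for power law
spectra. For $0<b<1$, let
\[
E_b=\inf\Big\{\sup_{x\in\R}|x|^b|f(x)|:\ f\text{ entire of exponential type}
\le1,\ f(0)=1\Big\}.
\]
This number depends only on $b$, and it lies in $[\frac14,1]$ by Lemma
\ref{l:Eb}.

\begin{thm}\label{t:rough}
Under Assumption \ref{a2}, if $\delta>0$, then for both filters, as
$n\to\infty$,
\[
R_n^\star\sim\rho^2E_b^2\Big(\frac{N_n}{\alpha}\Big)^{-b}.
\]
\end{thm}

The lower bound in Theorem \ref{t:general}(3) is also attained, apart from the
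value of $C$. In particular, Assumption \ref{a1} alone does not determine the
order of $R_n^\star$.

\begin{thm}\label{t:dyadic}
Let Assumption \ref{a1} hold with $\sigma_i=2^{-j(1+2\eps)}$ and $a_i=2^{-jp}$
for $2^j\le i<2^{j+1}$. If $\delta>0$, then for both filters
\[
R_n^\star=n^{-b}\exp\Big(-b\sqrt{\delta D\log2\,\log n}+O(\log\log n)\Big).
\]
\end{thm}

When the variance dominates, only a constant can be gained. For 3DVAR it is
explicit.

\begin{thm}\label{t:smooth}
Under Assumption \ref{a2}, if $v<\min(b,1)$, then 3DVAR satisfies
\[
R_n^\star\sim\frac{\pi v\,2^{v-2}\,\Gamma(\frac{1+v}2)^2}{D\cos(\pi v/2)}
\frac{\gamma^2}{\alpha}\Big(\frac n\alpha\Big)^{-v},\qquad
\bar R_n\sim\frac{(2-2^{1-v})\Gamma(v)}{D(1-v)(2-v)}
\frac{\gamma^2}{\alpha}\Big(\frac n\alpha\Big)^{-v}.
\]
\end{thm}

In the natural norm, $t=0$, we have $v<1$, and $\delta>0$ means $\beta<\eps$.
Thus:
\begin{itemize}
\item Under Assumption \ref{a1}, $R_n^\star=n^{-2\min(\beta,\eps)/D+o(1)}$. At
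fixed $\alpha$, no weights reach the minimax rate $n^{-2\beta/(1+2p+2\beta)}$
unless $\beta=\eps$.
\item The two filters have the same rate under their best nonnegative weights.
Under Assumption \ref{a2} with $\beta<\eps$, signed weights separate them, and
Kalman is better by a factor of order $(\log n)^b$.
\end{itemize}

Finally, Theorem 1.10 of \cite{JS} asserts that uniform averaging of the scalar
Kalman filter reduces neither the bias nor the variance. The claim about the
bias is correct. The proof for the variance loses the factor $1/k$ in the mean
of the first $k$ noises, and that claim fails.

\begin{prop}\label{p:kalman}
For the scalar Kalman filter with $A=\Sigma=\alpha=\gamma=1$, we have
$\Var(\bar u_2)=\frac{29}{144}<\frac{32}{144}=\Var(u_2)$. Under Assumption
\ref{a2}, if $v<\min(b,1)$, the Kalman filter satisfies, for every
$\ut\in\mathcal B$,
\[
\lim_{n\to\infty}\frac{\E\|\bar u_n-\ut\|_t^2}{\E\|u_n-\ut\|_t^2}
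=\frac2{2-v}\sum_{k=2}^\infty\frac1{k(k-v)},
\]
which is less than one when $v\le3/8$.
\end{prop}

Several ideas in the proofs have precedents. The order $n\log n$ is that of the
Markov inequality of Borwein \& Erd\'elyi for polynomials with restricted
coefficients, \cite{BE}. A similar logarithmic range of extrapolation occurs in
the unseen species problem, \cite{OSW}. Bounding extrapolation by harmonic
measure is classical, and it is applied to ridge bias curves in \cite{Left}. The
proof of Theorem \ref{t:smooth} combines Granger's observation that aggregated
AR(1) processes have long memory, \cite{Granger}, with Adenstedt's method for
estimating the mean of such a process, \cite{Aden}. We adapt that method to a
nonstationary start.

\subsection{Outline}

Section \ref{s:prelim} records the risk formula and facts about entire
functions. Section \ref{s:scalar} treats a single mode and builds the signed
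weights. The theorems are proved in Section \ref{s:infinite}. Section
\ref{s:example} evaluates the constants in an example, and Section \ref{s:disc}
discusses what remains open.

\section{Preliminary Results}\label{s:prelim}

Put $\lambda_i=\sigma_ia_i^2/\alpha$, $c_i=\sigma_i^ti^{-2\beta}$, and
$d_i=\sigma_i^ta_i^{-2}$. Under Assumption \ref{a1},
\[
\alpha\lambda_i\asymp i^{-D},\qquad c_i\asymp(\alpha\lambda_i)^b,\qquad
d_i\asymp i^{D(1-v)-1},
\]
and these are equalities under Assumption \ref{a2}. Summing powers gives
\begin{equation}\label{e:sums}
\sum_{i\le n^{1/D}}d_i\asymp nV_n,\qquad
\sum_{i\ge1}d_i\min(1,n\lambda_i)^2\asymp nV_n .
\end{equation}

For $\lambda>0$, define $r_k(\lambda)$ and a lower triangular $n\times n$ matrix
$T_\lambda$ as follows, where $1\le j\le k\le n$ in the matrix entries:
\[
\begin{aligned}
r_k(\lambda)&=(1+\lambda)^{-k},&(T_\lambda)_{kj}&=\lambda r_{k-j+1}(\lambda)
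&&\text{(3DVAR)},\\
r_k(\lambda)&=(1+k\lambda)^{-1},&(T_\lambda)_{kj}&=\lambda r_k(\lambda)
&&\text{(Kalman)}.
\end{aligned}
\]
Given weights, set
\[
P(\lambda)=\sum_{k=0}^nw_kr_k(\lambda),\qquad
Q(\lambda)=\big|T_\lambda^{\top}(w_1,\dots,w_n)^\top\big|^2 .
\]
Note that $P(0)=1$.

\begin{lem}\label{l:risk}
Under Assumption \ref{a1},
\[
R_n(w)=\rho^2\sup_ic_iP(\lambda_i)^2+\var(w),\qquad
\var(w)=\gamma^2\sum_id_iQ(\lambda_i).
\]
\end{lem}

\begin{proof}
Solving the filter recursion in mode $i$ gives
\[
\langle u_k-\ut,\varphi_i\rangle
=r_k(\lambda_i)\langle u_0-\ut,\varphi_i\rangle
+\gamma a_i^{-1}(T_{\lambda_i}\xi^{(i)})_k,\qquad k\ge1,
\]
where $\xi^{(i)}$ is a standard Gaussian vector. Take the weighted sum, compute
its second moment, and maximize over $\mathcal B$.
\end{proof}

We use two standard facts, \cite[Chapters 6 and 11]{Boas}. If $f$ is entire of
exponential type at most $1$ and $|f|\le M$ on $\R$, then
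\begin{equation}\label{e:boas}
|f(z)|\le Me^{|\im z|}\ \text{ on }\C,\qquad
|f^{(j)}|\le M\ \text{ on }\R\text{ for all }j\ge0 .
\end{equation}
Call $f$ \emph{admissible} if it is even and entire of type at most $1$,
$f(0)=1$, and its restriction to $\R$ is a real Schwartz function. Write
$E(f)=\sup_\R|x|^b|f(x)|$.

\begin{lem}\label{l:Eb}
For $0<b<1$, we have $\frac14\le E_b\le1$, and $E_b$ is the infimum of $E(f)$
over admissible $f$.
\end{lem}

\begin{proof}
The function $\sin x/x$ gives $E_b\le1$. If $f$ is a competitor with
$E(f)<\infty$, then $|f|$ attains a maximum $M\ge1$ on $\R$. By \eqref{e:boas},
$|f|\ge M/2$ on a closed interval of length one. That interval contains a point
with $|x|\ge1/2$, so $E(f)\ge1/4$.

Making $f$ even and real on $\R$ by symmetrization does not increase $E(f)$. Let
$g$ be the characteristic function of a smooth even probability density
supported in $[-1,1]$. For $0<\tau<1$, the function $f((1-\tau)x)g(\tau x)$ is
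admissible by \eqref{e:boas}, and its value of $E$ is at most
$(1-\tau)^{-b}E(f)$.
\end{proof}

\section{Analysis of the Scalar Problem}\label{s:scalar}

We begin with upper and lower bounds on the variance of one mode.

\begin{lem}\label{l:Q}
For both filters and all $\lambda>0$,
\begin{gather}
Q(\lambda)\le\min(2,n\lambda)^2\sum_{k\ge1}w_k^2,\label{e:Qup}\\
|P(\lambda)-w_0|\le\lambda^{-1}Q(\lambda)^{1/2}.\label{e:Pw0}
\end{gather}
For any complex numbers $\phi_0=0,\phi_1,\dots,\phi_n$,
\begin{equation}\label{e:Qlow}
\Big|\sum_kw_k\phi_k\Big|^2\le Q(\lambda)\sum_{k=1}^n
\big(|\phi_k|+(k+\lambda^{-1})|\phi_k-\phi_{k-1}|\big)^2 .
\end{equation}
\end{lem}

\begin{proof}
The entries of $T_\lambda$ lie in $[0,\lambda]$, so $\|T_\lambda\|\le n\lambda$.
For 3DVAR, its row and column sums are at most $1$, so $\|T_\lambda\|\le1$. For
Kalman, $(T_\lambda)_{kj}\le1/k$, and Hardy's inequality gives
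$\|T_\lambda\|\le2$. This proves \eqref{e:Qup}. The first column of $T_\lambda$
is $(\lambda r_k(\lambda))_k$, which gives \eqref{e:Pw0}.

The equation $T_\lambda\xi=\phi$ is solved by
$\xi_k=\phi_k+\lambda^{-1}(\phi_k-\phi_{k-1})$ for 3DVAR and by
$\xi_k=\phi_k+(k-1+\lambda^{-1})(\phi_k-\phi_{k-1})$ for Kalman. The
Cauchy--Schwarz inequality now gives \eqref{e:Qlow}.
\end{proof}

Both filters have $r_k(\lambda)=\kappa(\frac kn\hat z(\lambda))$, where
\[
\begin{aligned}
\kappa(z)&=e^{-z},&\hat z(\lambda)&=n\log(1+\lambda)&&\text{(3DVAR)},\\
\kappa(z)&=(1+z)^{-1},&\hat z(\lambda)&=n\lambda&&\text{(Kalman)}.
\end{aligned}
\]
We call
\[
F(z)=\int_0^1\omega(s)\kappa(sz)\,ds,\qquad z\ge0,
\]
a \emph{profile} of \emph{cost} $\|\omega\|_\infty$ if $\omega$ is real and
bounded and $F(0)=1$. The associated weights are $w_0=0$ and
$w_k=\int_{(k-1)/n}^{k/n}\omega$. Since $s\mapsto\kappa(sz)$ is monotone with
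values in $[0,1]$,
\begin{equation}\label{e:round}
|P(\lambda)-F(\hat z(\lambda))|\le\frac{\|\omega\|_\infty}{n},\qquad
\sum_kw_k^2\le\frac{\|\omega\|_\infty^2}{n}.
\end{equation}
Our aim is to make a profile fall away from $F(0)=1$ as fast as possible at a
given cost. In the next two propositions, $0<b<1$, $f$ is admissible,
$m\to\infty$, and constants may depend on $f$.

\subsection{3DVAR}

\begin{prop}\label{p:prof3}
There are 3DVAR profiles $F$ of cost $O(me^{\pi m/2})$ such that $|F(z)|\le C/z$
for $z>0$ and
\[
\sup_{z\ge0}z^{b/2}|F(z)|=(1+o(1))E(f)(4m)^{-b/2}.
\]
\end{prop}

\begin{proof}
Set $\Phi(z)=f(2\sqrt z)$ for $z\ge0$ and $\Phi(z)=e^z$ for $z<0$. Both $\Phi$
and $z\Phi$ are in $H^1(\R)$. Hence
$\hat\Phi(\xi)=\frac1{2\pi}\int\Phi(z)e^{-\ii z\xi}dz$ is bounded, and it and its
derivative are integrable. With $G(u)=u^{-2}\hat\Phi(1/u)\in L^1(\R)$, Fourier
inversion reads
\begin{equation}\label{e:inv}
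\Phi(z)=\int_\R e^{\ii z/u}G(u)\,du .
\end{equation}

We first continue $G$ analytically. Write $f(2\sqrt z)=\sum_jf_jz^j/j!$. By
\eqref{e:boas} and $\binom{2j}j\ge4^j/(2j+1)$,
\[
|f_j|=\frac{4^jj!}{(2j)!}|f^{(2j)}(0)|\le C\,\frac{2j+1}{j!}.
\]
Termwise integration gives $\int_0^\infty\Phi(z)e^{-sz}dz=\sum_jf_js^{-j-1}$ for
$\re s>0$. By continuity this also holds at $s=\ii/u$ for real $u\ne0$. Adding
the integral over $z<0$,
\[
2\pi u^2G(u)=\sum_{j\ge0}f_j(-\ii u)^{j+1}+\frac u{u-\ii}.
\]
Since $f_0=1$, the right side has a double zero at $0$. So $(u-\ii)G(u)$ is
entire of type at most $1$. It is bounded on $\R$ because $\hat\Phi$ is bounded.
By \eqref{e:boas},
\begin{equation}\label{e:G}
|G(u)|\le Ce^{|\im u|}\qquad(\im u\le0).
\end{equation}

For $z\ge0$, define
\[
\tilde F(z)=m\int_\R e^{\ii z/\sinh u}\,G(mu)\,e^{-u^2}\cosh u\,du .
\]
This is real, since $G(-u)=\overline{G(u)}$ on $\R$. In the strip
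$-\pi/2\le\im u\le0$ we have $\im\sinh u\le0$, so $|e^{\ii z/\sinh u}|\le1$. The
integrand is bounded there, is holomorphic except at the boundary point $0$, and
decays rapidly. We may therefore move the contour to $u=x-\ii\pi/2$. On that
line, $e^{\ii z/\sinh u}=e^{-z\sech x}$ and $|\cosh u|=|\sinh x|$. Substituting
$s=\sech x$ on each half line and taking real parts, we obtain
$\tilde F(z)=\int_0^1\omega(s)e^{-sz}ds$. By \eqref{e:G},
\[
|\omega(s)|\le Cme^{\pi m/2}e^{-x^2}\cosh^2x\le Cme^{\pi m/2}.
\]

To estimate $\tilde F$, put $\vartheta(u)=1/(m\sinh(u/m))$. Then
\[
\tilde F(z/m)=\int_\R e^{\ii z\vartheta(u)}G(u)e^{-u^2/m^2}\cosh(u/m)\,du .
\]
By \eqref{e:inv} and dominated convergence, this tends to $f(2\sqrt z)$
uniformly on bounded subsets of $[0,\infty)$. For $z>0$ it also equals
\[
\frac{\ii}{z}\int_\R\hat\Phi(1/u)\,\chi(u/m)\,
\frac{d}{du}e^{\ii z\vartheta(u)}\,du,\qquad
\chi(x)=e^{-x^2}\frac{\sinh^2x}{x^2}.
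\]
The factors $\hat\Phi(1/u)$ and $\chi(u/m)$ have supremum and total variation
bounded independently of $m$. Integration by parts on each half line gives
$|\tilde F(z/m)|\le C/z$. Since $b/2<1$, these two facts imply
$\sup_z(4z)^{b/2}|\tilde F(z/m)|\to E(f)$. Also $\tilde F(0)\to1$, so
$F=\tilde F/\tilde F(0)$ is the required profile.
\end{proof}

\subsection{Kalman Filter}

Let $\Omega=\C\setminus(-\infty,-1]$.

\begin{lem}\label{l:stieltjes}
Let $F$ be bounded and holomorphic on $\Omega$, continuous up to each side of
the cut, and real on $[0,\infty)$. If $F(0)=1$ and $|zF(z)|\le M$ on $\Omega$,
then $F$ is a Kalman profile of cost at most $M$.
\end{lem}

\begin{proof}
Cauchy's formula gives
$F(z)=\frac1\pi\int_{-\infty}^{-1}(x-z)^{-1}\im F(x+\ii0)\,dx$. Substituting
$x=-1/s$, we find $\omega(s)=-(\pi s)^{-1}\im F(-1/s+\ii0)$.
\end{proof}

We will use the damping factor
\begin{equation}\label{e:psi}
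\psi(z)=\frac4{(1+\sqrt{1+z})^2},\qquad
|\psi(z)|\le\frac4{\max(1,|z|)}\quad\text{on }\Omega .
\end{equation}
The bound holds because $|1+s|\ge\max(1,|1-s|)$ when $\re s\ge0$.

\begin{prop}\label{p:profK}
There are Kalman profiles $F$ of cost $O(e^{\pi m/2})$ such that
\[
\sup_{z\ge0}z^{b/2}|F(z)|\le E(f)\,m^{-b}.
\]
\end{prop}

\begin{proof}
The map $z=\sinh^2\zeta$ sends the strip $|\im\zeta|<\pi/2$ onto $\Omega$, and it
identifies only $\zeta$ and $-\zeta$. As $f$ is even, $F(z)=\psi(z)f(m\zeta)$ is
holomorphic on $\Omega$. The cost bound follows from \eqref{e:boas},
\eqref{e:psi}, and Lemma \ref{l:stieltjes}. For $\zeta\ge0$, we have
$\psi(z)=\sech^4(\zeta/2)$ and $\sinh\zeta\le\zeta\cosh^2(\zeta/2)$. Hence
$z^{b/2}|F(z)|\le\zeta^b|f(m\zeta)|\le E(f)m^{-b}$.
\end{proof}

\section{Analysis of the Infinite Dimensional Problem}\label{s:infinite}

\subsection{General Spectra}

Here we use only Assumption \ref{a1}. The weights themselves may be very large,
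but the variance controls their action on slowly varying sequences.

\begin{lem}\label{l:test}
Let $1\le\ell\le n$, $\phi_0=0$, and $|\phi_k-\phi_{k-1}|\le L/\ell$ for all $k$.
Suppose that either $\ell=n$ or $\phi_k=0$ for all $k\ge\ell$. Then
\[
\Big|\sum_kw_k\phi_k\Big|\lesssim L\big(R_n(w)/V_\ell\big)^{1/2}.
\]
\end{lem}

\begin{proof}
For $i\le\ell^{1/D}$ we have $\lambda_i^{-1}\lesssim\ell$, so \eqref{e:Qlow}
gives $|\sum w_k\phi_k|^2\lesssim\ell L^2Q(\lambda_i)$. Multiply by $d_i$, sum
over these $i$, and use \eqref{e:sums}.
\end{proof}

\begin{prop}\label{p:floor}
All weights satisfy $|w_0|\lesssim R_n(w)^{1/2}$ and $R_n(w)\gtrsim V_n$.
\end{prop}

\begin{proof}
The first claim follows from \eqref{e:Pw0} at $\lambda_1$ and Lemma
\ref{l:risk}. For the second, let $\ell_j=\min(2^j,n)$ for
$0\le j\le J=\lceil\log_2n\rceil$, and let $\phi_k^{(j)}=\min(k/\ell_j,1)$. Then
\[
1_{\{k\ge1\}}=\phi_k^{(J)}+\sum_{j=1}^J\big(\phi_k^{(j-1)}-\phi_k^{(j)}\big).
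\]
Lemma \ref{l:test} applies, with $L=2$, to the first term at $\ell=n$ and to the
$j$th difference at $\ell=\ell_j$. Thus
\[
|1-w_0|\lesssim R_n(w)^{1/2}\sum_{j\le J}V_{\ell_j}^{-1/2}
\lesssim\big(R_n(w)/V_n\big)^{1/2}.
\]
Add the bound on $|w_0|$ and use $V_n\le1$.
\end{proof}

\begin{prop}\label{p:geom}
Let $\delta>0$, and fix $c>0$ and $2\le q\le\bar q$. Suppose that for all large
$n$ the set $\{n\lambda_i\}$ contains a sequence $z_1,z_2,\dots$ with
$c\le z_1\le1/4$ and $q\le z_j/z_{j+1}\le\bar q$. Then
\[
R_n^\star\gtrsim n^{-b}\,\bar q^{\,-b\sqrt{\delta\log_qn}}.
\]
\end{prop}

\begin{proof}
We may assume that $n$ is large and $R_n(w)\le n^{-b}$, so that
$R_n(w)/V_n\le n^\delta$. For complex $|z|\le1/2$, the sequence $r_k(z/n)-1$ has
increments at most $2/n$. By Lemma \ref{l:test}, $F(z)=P(z/n)$ is bounded by
$Cn^{\delta/2}$ on that disk.

Interpolate $F$ at $z_1,\dots,z_J$ and evaluate at $0$. Hermite's remainder
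formula on the circle $|z|=1/2$ gives
\[
\Big|1-\sum_{j=1}^JL_jF(z_j)\Big|\le Cn^{\delta/2}\prod_{j=1}^J4z_j
\le Cn^{\delta/2}q^{-J(J-1)/2},\qquad
L_j=\prod_{l\ne j}\frac{z_l}{z_l-z_j}.
\]
The right side is at most $1/2$ for some $J=\sqrt{\delta\log_qn}+O(1)$. Also
\[
|L_j|\le\prod_{l\ge1}(1-2^{-l})^{-1}\prod_{l=1}^{J-j}(2^l-1)^{-1}
\le4\cdot2^{1-(J-j)},
\]
so $\sum|L_j|\le16$. Hence $|F(z_j)|\ge1/32$ for some $j\le J$. Lemma
\ref{l:risk} then gives $R_n(w)\gtrsim(z_J/n)^b$, and
$z_J\ge c\bar q^{-J}$.
\end{proof}

For upper bounds, combine \eqref{e:round}, \eqref{e:Qup}, and \eqref{e:sums}.
Every profile $F$ of cost $M$ yields
\begin{equation}\label{e:upper}
(R_n^\star)^{1/2}\le\rho\sup_ic_i^{1/2}|F(\hat z(\lambda_i))|+CMV_n^{1/2}.
\end{equation}

\begin{prop}\label{p:upper}
Let $\delta>0$. Then $R_n^\star\lesssim N_n^{-b}$. Under Assumption \ref{a2},
\[
\limsup_{n\to\infty}\,(N_n/\alpha)^bR_n^\star\le\rho^2E_b^2 .
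\]
\end{prop}

\begin{proof}
Note that $0<b<1$. Fix $\tau\in(0,\delta)$ and an admissible $f$. Take the
profile of Proposition \ref{p:prof3} or \ref{p:profK} with
$\pi m=(\delta-\tau)\log n$. Then $M^2V_n\le n^{-b-\tau+o(1)}$, so the last term
of \eqref{e:upper} is negligible.

For Kalman, $\lambda^bF(\hat z(\lambda))^2\le E(f)^2(m^2n)^{-b}$. For 3DVAR and
$\lambda\le n^{-1/2}$, we have $\hat z(\lambda)\sim n\lambda$ uniformly, so
\[
\lambda^bF(\hat z(\lambda))^2\le(1+o(1))E(f)^2(4mn)^{-b}.
\]
For $n^{-1/2}<\lambda\le\max_i\lambda_i$, we have
$\hat z(\lambda)\asymp n\lambda$. The bound $|F(z)|\le C/z$ then makes the left
side $O(n^{-1-b/2})$, which is of smaller order. This proves the first claim.
For the second, use $c_i=(\alpha\lambda_i)^b$, let $\tau\to0$, and apply Lemma
\ref{l:Eb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:general}]
Let $s=\min(b,1)/2$. Both filters have
$r_k(\lambda)\le(1+k\lambda)^{-1}\le(k\lambda)^{-s}$. For the uniform average and
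for the last iterate, it follows that $P(\lambda)\le2(n\lambda)^{-s}$ and
\begin{equation}\label{e:unifbias}
\sup_ic_iP(\lambda_i)^2\lesssim n^{-\min(b,1)}.
\end{equation}
With \eqref{e:Qup} and \eqref{e:sums}, this gives $\bar R_n\lesssim n^{-b}+V_n$.

If $\sum|w_k|\le M$, then $|1-P(\lambda)|\le Mn\lambda$. So $P(\lambda_i)\ge1/2$
at some $\lambda_i\asymp1/n$, and $R_n(w)\gtrsim n^{-b}$. Proposition
\ref{p:floor} completes (1). It also gives (2), since $n^{-b}\le V_n$ when
$\delta\le0$.

Because $\lambda_i\asymp i^{-D}$, the hypothesis of Proposition \ref{p:geom}
holds with $q=2$ and suitable $c,\bar q$. That result and Proposition
\ref{p:upper} give (3).
\end{proof}

\subsection{Power Law Spectra with Dominant Bias}

We now show that the profiles of Section \ref{s:scalar} cannot be improved.

\begin{proof}[Proof of Theorem \ref{t:rough}]
By Proposition \ref{p:upper}, only the lower bound remains. Suppose that, along
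a subsequence, there are weights with $(N_n/\alpha)^bR_n(w)\to\rho^2E^2$, where
$0\le E<\infty$. We must show that $E\ge E_b$.

Let $m=\frac\delta\pi\log n$, and use the following notation.
\[
\begin{array}{c|c|c}
&\text{3DVAR}&\text{Kalman}\\ \hline
F_n(z)&\sum_kw_ke^{-mzk/n}&\sum_kw_k(1+zk/n)^{-1}\\
z_i&(n/m)\log(1+\lambda_i)&n\lambda_i\\
N_n&4mn&m^2n\\
Z(\zeta)&\cosh\zeta-\sech\zeta&\sinh^2\zeta\\
\Theta(\zeta)&\zeta+\tanh\zeta&\zeta\\
\nu=\Theta'(0)&2&1
\end{array}
\]
In both cases $F_n(0)=1$, $F_n(z_i)=P(\lambda_i)$, and $m^2z_i\le N_n\lambda_i$.
The function $Z$ is even and holomorphic for $|\im\zeta|<\pi/2$. It is positive
on $\R\setminus\{0\}$, and $Z(\zeta)\sim\zeta^2$ at $0$.

\emph{Step 1: the variance bounds $F_n$ in the complex plane.} We have
$R_n(w)/V_n\lesssim n^\delta=e^{\pi m}$. Apply Lemma \ref{l:test} with $\ell=n$
to $F_n(z)-1$. Locally uniformly on $\C$ for 3DVAR, and on $\Omega$ for Kalman,
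we obtain respectively
\begin{equation}\label{e:complex}
|F_n(z)|\lesssim m\,e^{m(\pi/2+\max(0,-\re z))},\qquad
|F_n(z)|\lesssim e^{m\pi/2}.
\end{equation}

\emph{Step 2: the bias bounds $F_n$ on the positive axis.} Put
$H_n(z)=m^2zF_n(z)$. We claim that for each fixed $z_*>0$,
\begin{equation}\label{e:real}
|H_n(z)|\lesssim1+m^2z\qquad(0\le z\le z_*).
\end{equation}
At the nodes, Lemma \ref{l:risk} gives
$|F_n(z_i)|\lesssim(N_n\lambda_i)^{-b/2}\le(m^2z_i)^{-b/2}$. Hence
$|H_n(z_i)|\lesssim1+m^2z_i$.

The nodes accumulate at $0$, and $z_1\to\infty$. Since
$\lambda_i-\lambda_{i+1}\lesssim\lambda_{i+1}^{1+1/D}$, the gaps that meet
$[0,z_*+1]$ are shorter than $h=n^{-1/(2D)}$ for large $n$. Fix an integer
$J>2D$. Given $z\in[0,z_*]$, choose a node in each interval
$[z+2jh,z+(2j+1)h]$, $0\le j<J$, and interpolate $H_n$ there.

The Lagrange coefficients at $z$ are at most $(2J)^{J-1}$ in modulus. As
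$m^2h\to0$, the interpolant at $z$ is $O(1+m^2z)$. By \eqref{e:complex} and
$\delta<1$, we have $|H_n|\lesssim m^3e^{m(\pi+1)/2}\lesssim n$ within distance
$1/2$ of $[0,z_*+1]$. Cauchy's estimates then bound the interpolation error by
$Cnh^J=o(1)$. This proves \eqref{e:real}.

\emph{Step 3: the maximum principle.} Fix $\tau\in(0,1)$. Consider the rectangle
of points $\zeta=x+\ii y$ with $|x|\le1/\tau$ and $0\le y\le\pi/2-\tau$. There
$\re\cosh\zeta\ge0$, $\re\sech\zeta\ge0$, and
\[
\re\sech\zeta-\im\tanh\zeta
=\frac{\cos y\,(\cosh x-\sin y)}{\cosh^2x-\sin^2y}\le\cos y .
\]
For 3DVAR this gives $\max(0,-\re Z(\zeta))\le\im\tanh\zeta+\cos y$. So for both
filters, \eqref{e:complex} implies, uniformly on the rectangle,
\begin{equation}\label{e:rect}
\frac1m\log|F_n(Z(\zeta))|\le\im\Theta(\zeta)+\frac\pi2-y+\cos y+o(1).
\end{equation}
Define
\begin{align*}
\Theta_\tau(\zeta)&=\Theta(\zeta)+4\tau\zeta
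+2\log(1+\tau\zeta)-2\log(1-\tau\zeta),\\
\Psi_n(\zeta)&=\Big(\frac{m\zeta}{m\zeta+\ii}\Big)^2F_n(Z(\zeta))\,
e^{\ii m\Theta_\tau(\zeta)}.
\end{align*}
The logarithmic terms together have imaginary part in $[0,2\pi]$. It is $0$ on
the bottom side and at least $\pi$ on the vertical sides. Each $\Psi_n$ is
bounded and holomorphic inside the rectangle, and it is continuous up to the
boundary except at $\pm1/\tau$. Its first factor has modulus at most one. For
large $n$, we bound it on each side.
\begin{itemize}
\item On the bottom, $\Theta_\tau$ is real and $Z(\zeta)\asymp\zeta^2$. So
\eqref{e:real} gives $|\Psi_n|\le C_\tau$.
\item On the top, \eqref{e:rect} gives
$m^{-1}\log|\Psi_n|\le2\tau-4\tau(\pi/2-\tau)+o(1)<0$.
\item On the vertical sides, it gives
$m^{-1}\log|\Psi_n|\le\pi/2+1-\pi+o(1)<0$.
\end{itemize}
The maximum principle for bounded functions allows finitely many exceptional
boundary points. Therefore $|\Psi_n|\le C_\tau$ on the whole rectangle.

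\emph{Step 4: passage to the limit.} Put $f_n(\xi)=F_n(Z(\xi/m))$. This function
is even and holomorphic for $|\im\xi|<\pi m/2$, and $f_n(0)=1$. For bounded
$\xi\ne0$ with $\im\xi\ge0$, and large $n$, Step 3 gives
\[
|f_n(\xi)|\le C_\tau|1+\ii/\xi|^2\exp\big(m\im\Theta_\tau(\xi/m)\big).
\]
Here $m\Theta_\tau(\xi/m)\to(\nu+8\tau)\xi$ locally uniformly. By evenness, the
$f_n$ are uniformly bounded on each circle about $0$, and hence on each disk. By
Montel's theorem, a subsequence converges locally uniformly to an entire $f$
with $f(0)=1$. The bound passes to $f$ for every $\tau$, so $f$ has exponential
type at most $\nu$.

Fix $\xi>0$. By the gap estimate of Step 2, there are indices $i=i(n)$ and real
$\xi_n\to\xi$ with $z_i=Z(\xi_n/m)$. Then $m^2z_i\to\xi^2$ and
$N_n\lambda_i\to(\nu\xi)^2$. Lemma \ref{l:risk} gives
\[
\rho^2(N_n\lambda_i)^bf_n(\xi_n)^2\le(N_n/\alpha)^bR_n(w).
\]
In the limit, $(\nu\xi)^b|f(\xi)|\le E$. The even function $f(\cdot/\nu)$
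competes in the definition of $E_b$, so $E_b\le E$.
\end{proof}

\subsection{Dyadic Spectra}

If the spectrum has large gaps, Step 2 above fails. A profile can then vanish at
the relevant eigenvalues and be large between them.

\begin{proof}[Proof of Theorem \ref{t:dyadic}]
Let $q=2^D$ and $J_0=\sqrt{\delta\log_qn}$. We must show that
$R_n^\star=n^{-b}q^{-bJ_0+O(\log J_0)}$. The distinct values of $\lambda_i$ are
$q^{-j}/\alpha$, $j\ge0$. Proposition \ref{p:geom} with $\bar q=q$ gives the
lower bound.

For the upper bound, let $j_n=\lfloor\log_qn\rfloor$ and
$z_j=\hat z(q^{-j-j_n}/\alpha)\asymp q^{-j}$ for $j\ge-j_n$. For a large integer
$J\le J_0$, put $K=3J+2$ and
\[
F(z)=\psi(z)^K\prod_{|j|\le J}\Big(1-\frac z{z_j}\Big),\qquad
\Lambda=\prod_{|j|\le J}\Big(1+\frac1{z_j}\Big)=q^{J^2/2+O(J)}.
\]
For Kalman, $\psi$ is given by \eqref{e:psi}. For 3DVAR, take
$\psi(z)=K(1-e^{-z/K})/z$. In both cases $0\le\psi(z)\le\min(1,K/z)$ for $z>0$.

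For Kalman, $|zF(z)|\le4^K\Lambda$ on $\Omega$, and Lemma \ref{l:stieltjes}
applies. For 3DVAR, $\psi$ is the Laplace transform of $K1_{[0,1/K]}$. Also
$(1-z/z_j)\psi(z)$ is the transform of a measure on $[0,1/K]$ of total variation
at most $1+2K/z_j$. Since $K>2J+1$, at least one plain factor $\psi$ remains. By
convolution, $F$ is the transform of a density on $[0,1]$ bounded by
$K(2K)^{2J+1}\Lambda$. So in both cases $F$ is a profile whose cost satisfies
$M^2\le q^{J^2+C_1J\log J}$.

Now evaluate $F$ at the nodes. It vanishes for $|j|\le J$, and
$0\le F(z_j)\le1$ for $j>J$. For $j<-J$, we have $z_j\gtrsim q^J$, so
\[
z_j|F(z_j)|\le K^K\Lambda z_j^{-J}\le q^{-J^2/2+O(J\log J)}.
\]
Thus $\sup_jz_j^bF(z_j)^2\lesssim q^{-bJ}$. Since
$V_n\le n^{-b}q^{-J_0^2}\log(en)$, \eqref{e:upper} gives
\[
R_n^\star\lesssim n^{-b}\big(q^{-bJ}+q^{J^2-J_0^2+C_1J\log J}\log n\big).
\]
Choose $J=\lfloor J_0-(C_1+1)\log J_0\rfloor$. The second term in parentheses is
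then at most $q^{-J_0\log J_0}\log n$, which is negligible.
\end{proof}

\subsection{Power Law Spectra with Dominant Variance}

In this subsection, Assumption \ref{a2} holds and $v<\min(b,1)$. Let
$x=T_\lambda\xi$ with $\xi$ standard Gaussian. For 3DVAR, with
$r=(1+\lambda)^{-1}$,
\[
\Cov(x_k,x_l)=\frac{1-r}{1+r}\big(r^{|k-l|}-r^{k+l}\big)
=\frac2\pi\int_0^\pi
\frac{\lambda^2\sin k\theta\,\sin l\theta}
{\lambda^2+4(1+\lambda)\sin^2(\theta/2)}\,d\theta .
\]
Write $W(\theta)=\sum_{k\ge1}w_k\sin k\theta$. Then
\[
\var(w)=\|W\|_S^2:=\frac2\pi\int_0^\pi W^2S\,d\theta,\qquad
S(\theta)=\sum_i
\frac{\gamma^2d_i\lambda_i^2}{\lambda_i^2+4(1+\lambda_i)\sin^2(\theta/2)}.
\]
The function $S$ is positive and continuous on $(0,\pi]$. Viewing
$\theta^{1-v}S(\theta)$ as a Riemann sum in $s=i\theta^{1/D}$, dominated
convergence gives
\begin{equation}\label{e:S}
\lim_{\theta\to0}\theta^{1-v}S(\theta)
=\gamma^2\int_0^\infty\frac{s^{D(1-v)-1}}{1+\alpha^2s^{2D}}\,ds
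=\frac{\pi\gamma^2\alpha^{v-1}}{2D\cos(\pi v/2)}=:c_* .
\end{equation}
Also
\[
\mathcal L(W):=\sum_{k\ge1}w_k
=\frac1\pi\int_0^\pi W(\theta)\cot(\theta/2)\,d\theta .
\]
Let $\mu_n(S)$ be the minimum of $\|W\|_S^2$ over sine polynomials of degree at
most $n$ with $\mathcal L(W)=1$.

\begin{prop}\label{p:mu}
We have $\mu_n(S)\sim c_*v\,2^{v-1}\Gamma(\frac{1+v}2)^2n^{-v}$.
\end{prop}

\begin{proof}
First replace $S$ by $S_0(\theta)=(2\sin(\theta/2))^{v-1}$. In terms of Jacobi
polynomials, the functions $U_k=\sin\theta\,P_k^{(v/2,1/2)}(\cos\theta)$,
$0\le k<n$, form an $S_0$-orthogonal basis of the sine polynomials of degree at
most $n$. The standard norm and beta integral formulas,
\cite[\S\S18.3, 18.17]{DLMF}, give
\[
\|U_k\|_{S_0}^2\sim\frac{2^{v+1}}{\pi k},\qquad
\mathcal L(U_k)=
\frac{2\,\Gamma(k+\frac32)\Gamma(k+\frac{1+v}2)}
{\sqrt\pi\,\Gamma(\frac{1+v}2)\,k!\,(k+1)!}
\sim\frac{2k^{v/2-1}}{\sqrt\pi\,\Gamma(\frac{1+v}2)}.
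\]
Therefore
\[
\frac1{\mu_n(S_0)}=\sum_{k<n}\frac{\mathcal L(U_k)^2}{\|U_k\|_{S_0}^2}
\sim\frac{2^{1-v}n^v}{v\,\Gamma(\frac{1+v}2)^2}.
\]

Now let $S_1,S_2$ be $S$ and $c_*S_0$, in either order. By \eqref{e:S},
$S_2/S_1$ extends to a positive continuous function on $[0,\pi]$ that equals $1$
at $0$. In particular $\mu_n(S_2)\to0$. Given $\tau>0$, choose a cosine
polynomial $g$, of some degree $l$, with $g(0)=1$ and $g^2S_1\le(1+\tau)S_2$.

Let $W$ attain $\mu_n(S_2)$. Since $(g-1)\cot(\theta/2)$ is bounded and $S_2$ is
bounded below, $|\mathcal L(gW)-1|\lesssim\|W\|_{S_2}\to0$. Hence
$\mu_{n+l}(S_1)\le(1+\tau+o(1))\mu_n(S_2)$. Use both orders, note that
$\mu_{n+l}(S_0)\sim\mu_n(S_0)$, and let $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:smooth}]
Write $\mu_n=\mu_n(S)$. All weights satisfy $R_n(w)\ge(1-w_0)^2\mu_n$. By
Proposition \ref{p:floor}, $w_0\to0$ whenever $R_n(w)\to0$. So
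$R_n^\star\ge(1-o(1))\mu_n$.

For the reverse inequality, let $W_n$ attain $\mu_n$, and take $w_0=0$. We must
show that the squared bias is $o(\mu_n)$. Minimality gives
$\langle W_n,U\rangle_S=\mu_n\mathcal L(U)$ for sine polynomials $U$ of degree
at most $n$. Sine polynomials are dense in $L^2(S\,d\theta)$, so the unit
vectors $W_n/\sqrt{\mu_n}$ tend weakly to $0$ there. Next,
\[
P(\lambda)=\frac2\pi\int_0^\pi W_n(\theta)
\sum_{k\ge1}(1+\lambda)^{-k}\sin k\theta\,d\theta .
\]
For $\lambda\le\lambda_1$, the series is $O(\min(\lambda^{-1},\theta^{-1}))$. As
$S\asymp\theta^{v-1}$, this expresses $P(\lambda)$ as a fixed linear functional
of $W_n$ with squared norm $O(\lambda^{-v})$. It follows that
$P(\lambda_i)^2/\mu_n\to0$ for each $i$, and that
$c_iP(\lambda_i)^2/\mu_n\lesssim\lambda_i^{b-v}$ uniformly in $n$ and $i$. Since
$b>v$, we conclude that $\sup_ic_iP(\lambda_i)^2=o(\mu_n)$. Thus
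$R_n^\star\sim\mu_n$, and Proposition \ref{p:mu} gives the first formula.

For the uniform average, the bias is negligible by \eqref{e:unifbias}. We have
$W(s/n)\to(1-\cos s)/s$, and $|W(s/n)|\lesssim\min(s,1/s)$ for $0<s\le\pi n$.
Hence
\[
n^v\bar R_n\to\frac{2c_*}\pi\int_0^\infty(1-\cos s)^2s^{v-3}\,ds .
\]
The second formula follows from
$(1-\cos s)^2=2(1-\cos s)-\frac12(1-\cos2s)$ and
\[
\int_0^\infty(1-\cos s)s^{v-3}\,ds
=\frac{\Gamma(v)\cos(\pi v/2)}{(1-v)(2-v)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:kalman}]
In the scalar example, the noise in $u_1$ is $\eta_1/2$, and that in $u_2$ is
$(\eta_1+\eta_2)/3$. Their mean is $(5\eta_1+2\eta_2)/12$, which gives the
stated variances.

In infinite dimensions, both squared biases are $o(n^{-v})$ by
\eqref{e:unifbias}. For Kalman,
$\Cov(x_k,x_l)=\min(k,l)\lambda^2r_k(\lambda)r_l(\lambda)$. So $nQ(z/n)$
converges, locally uniformly in $z>0$, to
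\[
\frac{z^2}{(1+z)^2}\qquad\text{and}\qquad
\int_0^1\!\!\int_0^1\frac{z^2\min(s,s')}{(1+sz)(1+s'z)}\,ds\,ds'
\]
for the last iterate and the uniform average, respectively. In both cases
$nQ(z/n)\le\min(2,z)^2$, directly or by \eqref{e:Qup}. As in \eqref{e:S},
$n^v\var(w)$ tends to $\gamma^2\alpha^{v-1}/D$ times the integral of the limit
against $z^{v-2}dz$. Now
\[
\int_0^\infty\frac{z^v\,dz}{(1+sz)(1+s'z)}
=\frac\pi{\sin\pi v}\,\frac{s^{-v}-(s')^{-v}}{s'-s},
\]
with the value $\pi v/\sin\pi v$ at $s=s'=1$. The limiting ratio is therefore
\[
\frac2{v(2-v)}\int_0^1\frac{s^{1-v}-s}{1-s}\,ds
=\frac2{2-v}\sum_{k\ge2}\frac1{k(k-v)}.
\]
This is at most $(\frac2{2-v})^2(\frac{\pi^2}6-1)$, which is below $0.98$ for
$v\le3/8$.
\end{proof}

\section{A Numerical Example}\label{s:example}

The test problem of \cite{JS} has $p=2$ and $\eps=3/2$. We evaluate our formulas
at these exponents, with $t=0$ and the spectrum of Assumption \ref{a2}. No
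simulation is involved. Here $D=8$ and $v=3/8$.

For $\beta=1$, the value used in \cite{JS}, we have $b=1/4$ and $\delta=1/8$. The
uniform average has risk of order $n^{-1/4}$. The optimal weights have risk of
order $N_n^{-1/4}$, where $N_n=n\log n/(2\pi)$ for 3DVAR and
$N_n=n\log^2n/(64\pi^2)$ for Kalman. These constants are small. For Kalman,
$N_n$ exceeds $n$ only when $n>e^{8\pi}$.

For $\beta>3/2$, the variance dominates. By Theorem \ref{t:smooth}, the best
weights reduce the risk of averaged 3DVAR to about $0.75$ of its value as
$n\to\infty$. By Proposition \ref{p:kalman}, uniform averaging reduces the error
of the Kalman filter to about $0.90$ of its value.

\section{Discussion}\label{s:disc}

At fixed $\alpha$ in the diagonal setting, the exponent found by Jones \& Simpson
is the best that any deterministic scalar weights can achieve. When $\delta>0$,
the uniform average has variance smaller than its squared bias by a factor of
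roughly $n^\delta$. Oscillating weights trade this slack for a smaller bias. For
power law spectra, the trade amounts to $\log n$ times as many 3DVAR iterations,
or $\log^2n$ times as many Kalman iterations. For dyadic spectra it is worth more
than any power of $\log n$.

We have not found the optimal constant for the Kalman filter when $\delta\le0$.
For 3DVAR, we have not found it when $\delta=0$, or when $\delta<0$ and $v\ge1$.
Theorem \ref{t:general} gives the order in all these cases. Our weights depend
on the horizon $n$. Our lower bounds do not cover weights that are chosen from
the data or are operator valued, nor a parameter $\alpha$ that varies with $n$.

\end{document}
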